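\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Short Proofs of the Entropy and Coding Theorems\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden nodes of a feedforward network can be renumbered without changing the function it computes, so a source code need not record their order. Basu and Varshney determined the resulting entropy limit for random bipartite layers and gave codes that approach it. This paper gives short, elementary proofs of these results. The entropy theorem follows, over its full range of edge probabilities, from one geometric series: a symmetry that needs $k$ transpositions forces $k$ entire rows or columns of the weight matrix. The coding theorems follow from a telescoping product of multinomial coefficients and a birthday bound. We use no concentration inequality, edge-orbit count, tree recurrence, or Mellin transform. The proofs also give an explicit error term for the entropy, and show that for a fixed weight distribution the code for unlabeled layers of width $N$ has redundancy $O(\log^2 N)$ per layer, where the original bound was $O(N)$.
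\end{abstract}

\section{Introduction}
\label{sec:intro}

Storing a trained neural network as a list of weight matrices spends bits on the order of its hidden nodes, which has no effect on inference. Basu and Varshney \cite{BV} quantified this waste for networks with independent discrete weights. Their main result is the entropy limit \cite[Thms.~1 and 9]{BV}: a random bipartite graph with $N$ nodes per side, edge probability $p$, and $r\in\{1,2\}$ unlabeled sides has entropy
\[
N^2H(p)-r\log_2 N!+o(1)
\]
whenever $N\min(p,1-p)/\ln N\to\infty$. They also give codes approaching this limit, for one layer and for a whole network \cite[Thms.~4 and 12--14]{BV}.

Their proofs are modeled on the work of Choi and Szpankowski \cite{CS} on unlabeled random graphs. The entropy limit uses the vertex defects of Kim, Sudakov, and Vu \cite{KSV} and a martingale concentration inequality \cite{AKS}. The codes for unlabeled layers are analyzed through two-parameter tree recurrences, which are bounded by recurrences solved in \cite{CS} with Mellin transforms and poissonization; see also \cite{CKS}. Later work on block models \cite{Han} rests on the same results.

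The shortest earlier approach to asymmetry that we know is the first-moment method of Erd\H{o}s and R\'enyi \cite{ER} and Wright \cite{Wright}; see \cite{CK} for a modern treatment, and \cite{Harrison,Salch} for the enumeration of bicolored graphs. One lifts each node permutation to the edges, bounds a product over the cycles of the lifted permutation, estimates how many edges are moved, and sums. On the coding side, the idea of discarding order appears in \cite{VG}, and the binomial tree code for multisets is due to Steinruecken \cite{St}. Abolfazli et al.\ \cite{Ab} combine that code with the algorithm of \cite{CS}. Bits-back coding offers a different route \cite{Kunze1,Kunze2}.

Our first contribution is a three-step proof of the entropy limit. It keeps the classical first moment but never examines the lifted permutation. Working with whole rows, we need only one parameter to control both the number of candidate symmetries and the probability of each. Our second contribution is an exact formula for the probability that the coder assigns to a network, which replaces all of the recurrences and their asymptotic analysis. The algorithms are those of \cite{BV}; what we offer is their analysis. Beyond elementary probability, we use only the orbit--stabilizer theorem and the textbook length bounds for prefix codes.

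\subsection{Overview}
Sec.~\ref{sec:structure} fixes the model. Sec.~\ref{sec:bip} proves the main theorem, Thm.~\ref{thm:main}, and then treats compression and inference for partially-labeled graphs. Sec.~\ref{sec:dnn} treats $K$-layer networks, with the code for unlabeled bipartite graphs as the case $K=2$. Sec.~\ref{sec:conc} concludes. The main theorem needs only \eqref{eq:identity} and Sec.~\ref{sec:entropy}.

\section{Feedforward Network Structure}
\label{sec:structure}

A network has $K\ge2$ layers of $N\ge2$ nodes. We write it as $A=(A_1,\dots,A_{K-1})$, where the matrix $A_j$ has columns indexed by layer $j$ and rows by layer $j+1$. Its entries, called \emph{edges}, are independent and have color $i\in\{0,\dots,m\}$ with probability $p_i$; color $0$ means no connection. Let $P(a)=\Pr[A=a]$, take logarithms to base $2$, and put
\[
H(p)=-\sum_i p_i\log p_i,\qquad \mu=\max_i p_i .
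\]
We assume $\mu<1$. In the binary case $m=1$ we write $p=p_1$ and $q=1-p$.

\begin{definition}
Declare $r$ of the layers \emph{unlabeled}, and let $G$ be the group of the $(N!)^r$ ways to permute the nodes within those layers. The \emph{structure} $[A]$ is the orbit of $A$ under $G$, and $\Aut(A)=\{g\in G: gA=A\}$. For $K=2$, the structure is a \emph{partially-labeled bipartite graph} if only rows are permuted ($r=1$), and an \emph{unlabeled bipartite graph} if rows and columns are ($r=2$).
\end{definition}

The orbit of $a$ has $(N!)^r/|\Aut(a)|$ members, all equally likely, so its probability is $P([a])=P(a)(N!)^r/|\Aut(a)|$. Taking logarithms and expectations gives the standard identity (cf.\ \cite{CS})
\begin{equation}
\label{eq:identity}
H([A])=(K-1)N^2H(p)-r\log N!+E\log|\Aut(A)| .
\end{equation}

A code for the structure is a prefix code from which $[A]$ can be recovered, so its expected length is at least $H([A])$. As in the analysis of \cite{BV}, the decoder knows $N$, $K$, and $p$; unknown $p$ is handled at the end of Sec.~\ref{sec:dnn}. We use arithmetic coding in the following form \cite[Secs.~5.9 and 13.3]{CT}. Suppose each symbol is coded under a distribution determined by the earlier symbols, and $Q$ is the product of the probabilities assigned. Then the codeword has length $L\le\log(1/Q)+2$.

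\section{Representing Bipartite Graphs}
\label{sec:bip}

In this section $K=2$, so $A$ is a single matrix. We begin with its entropy and then turn to compression and inference.

\subsection{Entropy Bound}
\label{sec:entropy}

\begin{theorem}
\label{thm:main}
Let $r\in\{1,2\}$ and $\delta=N^{2r}\mu^N$. If $\delta<1$, then
\[
0\;\le\;H([A])-\bigl(N^2H(p)-r\log N!\bigr)\;\le\;\log\frac1{1-\delta}.
\]
In particular, for binary edges with $N\min(p,1-p)/\ln N\to\infty$, the partially-labeled graph has entropy $N^2H(p)-\log N!+o(1)$, and the unlabeled graph has entropy $N^2H(p)-2\log N!+o(1)$.
\end{theorem}

\begin{IEEEproof}
For a permutation $\sigma$ of $N$ points, let $d(\sigma)$ be $N$ minus its number of cycles, counting fixed points as cycles. Write $g\in G$ as $(\sigma,\tau)$, where $\sigma$ permutes rows and $\tau$ permutes columns; $\tau$ is the identity if $r=1$. Call $\max\{d(\sigma),d(\tau)\}$ the \emph{rank} of $g$.

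\emph{1) At most $N^{2rk}$ elements have rank $k$.} A cycle of length $\ell$ is a product of $\ell-1$ transpositions. So a permutation with $d\le k$ is a product of exactly $k$ swaps $(a\;b)$, if we allow $a=b$, and there are at most $N^{2k}$ such products.

\emph{2) An element of rank $k$ fixes $A$ with probability at most $\mu^{Nk}$.} Transposing if necessary, assume $d(\sigma)=k$. If $gA=A$, then $A_{\sigma(i),\tau(j)}=A_{i,j}$ for all $i,j$, so row $i$ determines row $\sigma(i)$. Condition on one row from each cycle of $\sigma$. The $Nk$ independent entries of the other $k$ rows must then take prescribed values, and each does so with probability at most $\mu$.

\emph{3) Sum over $k$.} By Jensen's inequality,
\[
0\le E\log|\Aut(A)|\le\log\sum_{g\in G}\Pr[gA=A]\le\log\sum_{k\ge0}\delta^k=\log\frac1{1-\delta}.
\]
Now apply \eqref{eq:identity}. For binary edges in the stated range, $\delta\le N^4e^{-N\min(p,1-p)}\to0$.
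\end{IEEEproof}

In that range the error is $O(N^{-w})$ for every $w$. So is the probability of a nontrivial automorphism, which is at most $E|\Aut(A)|-1\le\delta/(1-\delta)$. Thus the two asymmetry lemmas \cite[Lems.~17 and 18]{BV} are by-products. For an $o(1)$ error, the weaker condition $\min(p,1-p)\ge(2r+\varepsilon)\ln N/N$ with fixed $\varepsilon>0$ already suffices.

\subsection{Lossless Compression Algorithm}
\label{sec:partial}

All the codes below keep the nodes of a layer in an ordered list of disjoint nonempty sets, called \emph{cells}. Initially the whole layer is one cell.

\begin{definition}
To \emph{split} a layer by a node $v$ of an adjacent layer, process each cell $C$ in order. Let $C_i$ be the set of nodes in $C$ whose edge to $v$ has color $i$, with $n=|C|$ and $n_i=|C_i|$. Encode $(n_0,\dots,n_m)$ with probability
\begin{equation}
\label{eq:split}
\frac{n!}{n_0!\cdots n_m!}\;p_0^{n_0}\cdots p_m^{n_m},
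\end{equation}
and replace $C$, in place, by the nonempty sets among $C_0,\dots,C_m$. We say that these edges have been \emph{read}.
\end{definition}

The code for partially-labeled graphs \cite[Alg.~1]{BV} splits the rows by columns $1,\dots,N$ in turn. The next result is \cite[Thm.~4]{BV}. Its proof is the factorization that underlies \cite{St}, and it requires no entropy calculation.

\begin{theorem}
\label{thm:partial}
For $r=1$, this code determines $[A]$ and satisfies $L\le\log(1/P([A]))+2$. Hence $E[L]\le H([A])+2$.
\end{theorem}

\begin{IEEEproof}
The coded sizes say how many rows begin with each prefix, so they determine the matrix with its rows sorted lexicographically. The final cells are the classes of equal rows; let their sizes be $k_1,k_2,\dots$. Multiply the probabilities \eqref{eq:split}. Each edge is read once, so the powers of the $p_i$ give $P(A)$. The multinomial coefficients telescope to $N!/\prod_i k_i!$, the number of distinct orderings of the rows. Thus $Q=P([A])$.
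\end{IEEEproof}

Here $|\Aut(A)|=\prod_i k_i!$, so \eqref{eq:identity} also gives the exact partially-labeled entropy of \cite[Lem.~2]{BV}:
\begin{equation}
\label{eq:H1}
H_1:=N^2H(p)-\log N!+E\sum_i\log k_i! .
\end{equation}

\subsection{Inference Algorithm}
\label{sec:inference}

The inference procedure \cite[Alg.~2]{BV} is easy to describe in these terms. Cells are consecutive blocks of the sorted rows, so $N$ bits suffice to mark their boundaries. Decoding the $j$th split reveals column $j$ of the sorted matrix. We multiply its weights by the $j$th input, add the result to the output vector, update the boundaries, and discard the column. After the last column, the activation function gives the outputs in sorted order. Apart from the input, the output, and the arithmetic decoder's own workspace, this takes $O(N)$ bits for fixed $m$. For fixed $p$ that is $o(H_1)$, which is the succinctness property of \cite{BV}.

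\section{Deep Neural Networks}
\label{sec:dnn}

We now allow any $K\ge2$. A network with labeled inputs and outputs corresponds to $r=K-2$.

\subsection{Entropy Bound}

\begin{theorem}
\label{thm:deep}
For any choice of $r$ unlabeled layers with $\delta=N^{2r}\mu^N<1$,
\[
0\le H([A])-\bigl((K-1)N^2H(p)-r\log N!\bigr)\le\log\frac1{1-\delta}.
\]
\end{theorem}

\begin{IEEEproof}
Let the rank of $g$ be the largest value of $d$ among its layer permutations. Apply Step 2 in the proof of Thm.~\ref{thm:main} to a matrix adjacent to a layer attaining this value. Steps 1 and 3 are unchanged.
\end{IEEEproof}

\subsection{Lossless Compression using Unlabeled Bipartite Graphs}

Alg.~\ref{alg:peel} is \cite[Alg.~4]{BV}, a layered form of the algorithm of \cite{CS}. For $K=2$ it is \cite[Alg.~3]{BV}.\footnote{The choice of node within the first cell is left open in \cite{BV}. Any rule that depends only on edges already read would serve here. Also, \cite[Alg.~3]{BV} starts from a node with an edge of color $1$ if there is one. Node $1$ qualifies except with probability $q^N$. The quantities $\sum_v\log s_v$ and $W$ bounded below are always $O(N^2)$ when $K=2$, so for fixed $p$ this detail changes our bounds by $o(1)$.}

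\begin{algorithm}[H]
\caption{Compressing a network with all layers unlabeled.}
\label{alg:peel}
\begin{algorithmic}[1]
\STATE Make each layer a single cell.
\FOR{round $t=1,\dots,N$}
\FOR{layer $j=1,\dots,K$}
\STATE Remove the node $v$ of least index from the first cell of layer $j$. Discard the cell if it is now empty.
\STATE Split the remaining nodes of each layer adjacent to layer $j$ by $v$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $s_v$ be the size of the cell containing $v$ just before $v$ is removed.

\begin{lemma}
\label{lem:exact}
The output of Alg.~\ref{alg:peel} determines $A$ up to renumbering within layers, and
\[
Q=P(A)\,\frac{(N!)^K}{\prod_v s_v}.
\]
\end{lemma}

\begin{IEEEproof}
Renumber each layer in order of removal. Splits refine cells in place and removals come from the first cell, so the cells are always consecutive intervals of the remaining numbers. The coded sizes therefore tell the decoder the color of every edge read, in the new numbering. Every edge is read exactly once, when the first of its endpoints is removed. This proves the first claim, and shows that the powers of the $p_i$ in \eqref{eq:split} multiply to $P(A)$.

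Now follow the product of $|C|!$ over all current cells $C$. It starts at $(N!)^K$ and ends at $1$. Splitting a cell divides it by the multinomial coefficient in \eqref{eq:split}, and removing $v$ divides it by $s_v$. So the multinomial coefficients multiply to $(N!)^K/\prod_v s_v$.
\end{IEEEproof}

\begin{lemma}
\label{lem:birthday}
Let $T=\lceil 2\log N/\log(1/\mu)\rceil$. Summing over the nodes of any one layer,
\[
E\sum_v\log s_v\;\le\;\Delta:=T\log N+\frac1{1-\mu}=O\!\left(\frac{\log^2N}{1-\mu}\right).
\]
\end{lemma}

\begin{IEEEproof}
Which edges are read next depends only on the colors already read. Given the past, those edges are therefore independent with law $p$, and two nodes sharing a cell stay together in a split with probability $\sum_ip_i^2\le\mu$.

Let $v$ be the node of the layer removed in round $t$. Just before its removal, the layer has been split at least $t-1$ times, so the expected number of pairs sharing a cell is at most $N^2\mu^{t-1}$. The node $v$ belongs to $s_v-1$ such pairs. Since $\log s\le s-1$ for positive integers $s$, we get $E\log s_v\le N^2\mu^{t-1}$.

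The rounds $t>T$ thus contribute at most $N^2\mu^T/(1-\mu)\le1/(1-\mu)$. Each round $t\le T$ contributes at most $\log N$.
\end{IEEEproof}

\begin{theorem}
\label{thm:peel}
The length $L$ of the output of Alg.~\ref{alg:peel} satisfies
\begin{equation}
\label{eq:peel}
E[L]\le(K-1)N^2H(p)-K\log N!+K\Delta+2 .
\end{equation}
If the labels of the input and output layers are also stored, the total length $L'$ satisfies
\begin{equation}
\label{eq:peel2}
E[L']\le(K-1)N^2H(p)-(K-2)\log N!+K\Delta+4 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Substitute Lem.~\ref{lem:exact} into $L\le\log(1/Q)+2$, take expectations, and apply Lem.~\ref{lem:birthday} to each layer. Storing two permutations takes another $2\lceil\log N!\rceil$ bits.
\end{IEEEproof}

To compare with \cite{BV}, fix $p$ and $K$ and use $\log N!\ge N\log N-N\log e$. For $K=2$, \eqref{eq:peel} gives
\[
E[L]\le N^2H(p)-2N\log N+2N\log e+O(\log^2N),
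\]
and for any $K$, \eqref{eq:peel2} gives
\[
E[L']\le(K-1)N^2H(p)-(K-2)N\log N+(K-2)N\log e+O(\log^2N).
\]
The bounds of \cite[Thms.~12 and 13]{BV} have the same two leading terms, followed by $K(c+\Phi)(N+1)+(K-2)NH(p)+o(N)$ for a computable constant $c$ and a small fluctuation $\Phi$. We obtain them with $c=\log e$ and $\Phi=0$. No smaller linear term than ours is possible, because \eqref{eq:identity} shows that \eqref{eq:peel} and \eqref{eq:peel2} exceed the respective entropies by at most $K\Delta+4$.

We have coded each split under its multinomial law, in keeping with the binomial coding specified in \cite{BV}. The estimates of \cite{CS} instead charge a fixed number of bits for splitting a cell of size at least two. The Appendix covers that convention too.

\subsection{Lossless Compression using Partially-Labeled Bipartite Graphs}

The second network code of \cite{BV} treats the matrices in order. It encodes $A_j$ as in Sec.~\ref{sec:partial}, renumbers layer $j+1$ in the resulting sorted order (breaking ties by index), and moves on to $A_{j+1}$. At the end it stores the permutation of the output layer. The following is \cite[Thm.~14]{BV}.

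\begin{theorem}
With $H_1$ as in \eqref{eq:H1}, this code satisfies $E[L]\le(K-1)H_1+\log N!+3$.
\end{theorem}

\begin{IEEEproof}
The permutation applied to the columns of $A_j$ depends only on $A_1,\dots,A_{j-1}$, so it does not change the law of $A_j$. By the proof of Thm.~\ref{thm:partial}, each matrix contributes $H_1$ to $E\log(1/Q)$. Arithmetic coding adds at most $2$ bits, and the output permutation adds $\lceil\log N!\rceil$.
\end{IEEEproof}

For fixed $K$ and $N^2\mu^N\to0$, Thm.~\ref{thm:main} and \eqref{eq:identity} show that this is within $3+o(1)$ bits of the network's entropy. The procedure of Sec.~\ref{sec:inference} runs on it layer by layer, reusing its workspace.

Finally, the multinomial codes need no advance knowledge of $p$. In each of them, $Q$ is $P(A)$ times a factor that does not involve $p$, and $P(A)$ can only increase when $p$ is replaced by the empirical color distribution. Sending that distribution first costs at most $m\lceil\log(KN^2)\rceil$ bits, so the codes are universal with this additive overhead.

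\section{Conclusion}
\label{sec:conc}

The entropy limit of \cite{BV} comes from comparing two quantities: a symmetry of rank $k$ has at most $N^{2rk}$ descriptions, and it forces $Nk$ independent weights. The matching codes work because their multinomial coefficients telescope, leaving only a loss from ties that a birthday bound controls. Both arguments apply to any finite weight alphabet and any depth.

\appendix

Take binary edges, and modify Alg.~\ref{alg:peel} so that the split of each cell of size $n\ge2$ is written in $\lceil\log(n+1)\rceil$ bits. Let $W$ be the total number of bits so written. Since the probabilities \eqref{eq:split} are at most $1$, the modification increases $\log(1/Q)$ by at most $W$.

\begin{proposition}
$E[W]\le4KN/(pq)$.
\end{proposition}

\begin{IEEEproof}
Let $\Psi$ be the number of removed nodes plus the sum of $\sqrt{|C|}$ over all current cells. Then $0\le\Psi\le KN$, and neither removals nor splits decrease $\Psi$.

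For $0\le x\le1$ we have $\sqrt x-x=\sqrt x(1-x)/(1+\sqrt x)\ge x(1-x)/2$. Adding the same inequality for $1-x$ gives $\sqrt x+\sqrt{1-x}-1\ge x(1-x)$. So splitting a cell of size $n\ge2$ into parts of sizes $xn$ and $(1-x)n$ raises $\Psi$ by at least $\sqrt n\,x(1-x)$.

Given the past, $xn$ is binomial, so $E[x(1-x)]=pq(n-1)/n\ge pq/2$. The split costs $\lceil\log(n+1)\rceil\le1+\log n\le2\sqrt n$ bits, which is at most $4/(pq)$ times the conditional expected rise in $\Psi$. Summing over all splits proves the claim.
\end{IEEEproof}

Hence the bounds of \cite[Thms.~12 and 13]{BV} also hold under this convention, with $\Phi=0$ and the unoptimized constant $c=\log e+4/(pq)$.

\end{document}
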